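# The Price of a Closed Form for Low-Rank Plus Sparse Covariance Matrices and Other Superposed Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

The Elem-Moment estimator of Yang, Lozano and Ravikumar handles a sparse or a low-rank covariance matrix with one soft-thresholding step. For sums of the two, they turn to an iterative method. We determine what one step can achieve on such sums, over all regularizers that have unit-length atoms and are decomposable at every point.

Consider $n$ Gaussian samples in dimension $p$. The covariance has bounded spectral norm and is the sum of a matrix of rank at most $r$ and a matrix with at most $k$ nonzero off-diagonal entries. For large $p$, $r\le p\le k\le p^2/r$ and $n\ge p\sqrt{rk}$, the best worst-case squared Frobenius error of these estimators is of order $p\sqrt{rk}/n$, with no logarithmic gap. The lower bound holds even if an oracle picks the threshold. Blockwise singular value thresholding attains it without any incoherence assumption. With one factor and $k=p$, these estimators therefore need $n\gg p^{3/2}$, although $n\gg p\log p$ suffices for consistency.

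The lower bound follows from a general theorem for moments with two mutually unbiased structures. For large $n$ and thresholds at least twice the noise level, we extend it to the nuclear norm of any injective linear transform of the off-diagonal moments.

## 1. Introduction

Yang et al. (2014) proposed to estimate a structured moment by minimizing a norm subject to a dual-norm constraint around the empirical moment. For the $\ell_1$, group and nuclear norms, the solution is a soft-thresholding formula. Many covariance models, however, combine a few common factors with sparse residual correlations. For these, Yang et al. introduced a second program and an iterative solver. They stated a squared error bound of order $(rp+k\log p)/n$, derived under an incoherence condition. Related programs were analyzed under incoherence by Chandrasekaran et al. (2011), and under a spikiness bound by Agarwal et al. (2012).

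It is not obvious that the formula has to be given up. The framework leaves the norm free, and one norm can serve very different structures. For example, a single entry and a rank-one sign matrix are both atoms of the nuclear norm. This suggests the following question:

*"How accurately can one soft-thresholding step estimate a low-rank plus sparse covariance matrix, if the regularizer is designed for the purpose?"*

The lower bounds we know of do not answer it. Minimax bounds, such as those of Agarwal et al. (2012), apply to all estimators and so cannot detect a cost specific to thresholding. Oymak & Hassibi (2016) compute the worst-case risk of a given proximal estimator. Oymak et al. (2015) limit combinations of given norms for signals that have several structures simultaneously. Here the structures are added, and the bound must hold for norms with no visible relation to rows, columns or entries.

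We show that, for decomposable norms with unit atoms and in the parameter range above, the answer is $p\sqrt{rk}/n$. To our knowledge both the lower and the upper bound are new. The lower bound rests on a dichotomy. If the coordinate vectors have mostly small atomic coefficients, thresholding treats a random sparse signal like noise. If they have mostly large coefficients, it treats a random sum of flat vectors like noise.

This is in the spirit of the uncertainty principle of Donoho & Huo (2001), but it constrains every norm in the class rather than the representations of one signal. The proof adapts the Bessel-and-truncation method that Haagerup & Musat (2007) used for the noncommutative Khintchine inequality of Lust-Piquard & Pisier (1991). A general decomposable norm comes with no matrix product, so we replace their algebraic estimates by convexity arguments.

## 2. Setup

Let $X_1,\dots,X_n$ be i.i.d., and let $\phi$ take values in an $m$-dimensional Euclidean space $V$ with norm $\|\cdot\|_2$. We estimate $\mu^*=\mathbb E\phi(X)$ from $\widehat\mu_n=\frac1n\sum_i\phi(X_i)$. For matrices, $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ are the Frobenius, spectral and nuclear norms.

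### 2.1. Example: Low-Rank Plus Sparse Covariance Matrices

Let $X\sim N(0,\Sigma^*)$ in $\mathbb R^p$. Write $\mathcal F(r,k)$ for the set of matrices $\Sigma^*=\Sigma_1+\Sigma_2$ such that

- $\Sigma_1\succeq0$ has rank at most $r$;
- $\Sigma_2\succeq0$ has at most $k$ nonzero off-diagonal entries;
- $\|\Sigma^*\|_{\rm op}\le2$.

We consider two feature maps, both with the Frobenius inner product. The *full* features are $\phi(X)=XX^\top$, with $V$ the symmetric matrices. The *off-diagonal* features are $XX^\top$ with its diagonal set to zero, with $V$ the symmetric matrices of zero diagonal. The second choice corresponds to leaving the variances unpenalized.

### 2.2. General Moments with Two Structures

Fix an orthonormal basis $b_1,\dots,b_m$ of $V$. The first structure is sparsity in this basis. The second is generated by flat vectors.

**(M1)** There is a random vector $U$ with coordinates $\pm m^{-1/2}$, mean zero and covariance $I/m$. We write $\mathcal U$ for its support.

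For positive integers $r,k$, let $\mathcal H(r,k)$ consist of the vectors $h$ with $\|h\|_2\le1/2$ that are either $k$-sparse or of the form
$$h=\alpha(u_1+\dots+u_{r'}),\qquad r'\le r,\quad u_j\in\mathcal U,\quad 0\le\alpha\le\tfrac1{2\sqrt r}.$$

We need only moment conditions on the noise.

**(M2)** There are $\mu_0\in V$ and $\kappa\ge1$ with the following property. For each $\|h\|_2\le1/2$, the model contains a distribution $\mathbb P_h$ with $\mu^*=\mu_0+h$. Under it, for all $n$, the vector $\xi=\sqrt n(\widehat\mu_n-\mu^*)$ satisfies
$$\mathbb E\,\xi\xi^\top\preceq\kappa I,\qquad \mathbb E\|\xi\|_2^2\ge m/\kappa,\qquad \mathbb E\|\xi\|_2^4\le\kappa m^2 .$$

## 3. Elem-Moment Estimators in Closed Form

For a norm $\mathcal R$ with dual $\mathcal R^*$, the Elem-Moment estimator is
$$\widehat\mu_\lambda\in\operatorname*{argmin}_\mu\ \big\{\mathcal R(\mu):\ \mathcal R^*(\widehat\mu_n-\mu)\le\lambda\big\}.\tag{1}$$

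Proposition 3 of Yang et al. (2014) states that (1) is solved by soft-thresholding the coefficients of an atomic decomposition. This needs a hypothesis on the atoms. Take atoms $\pm a_1,\pm a_2$, where $a_1,a_2$ are unit vectors at an angle of $60^\circ$, and let $\widehat\mu_n=a_1+a_2$. For $0<\lambda\le1$, thresholding leaves a residual of dual norm $3\lambda/2$, which is infeasible.

We use the decomposability condition of Candès & Recht (2013), in the normalization of Eghbali & Fazel (2017).

**(D1)** The extreme points of the unit ball of $\mathcal R$, called *atoms*, have Euclidean length one.

**(D2)** For each $x$ there are a subspace $T_x$ and a vector $e_x\in T_x$ with
$$\partial\mathcal R(x)=\{e_x+w:\ w\perp T_x,\ \mathcal R^*(w)\le1\}.$$

These conditions hold for the $\ell_1$ norm, the $\ell_1/\ell_2$ group norm, and the nuclear norm on rectangular or symmetric matrices. They are preserved by orthogonal changes of coordinates, and by adding norms defined on orthogonal subspaces.

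Call an orthonormal set of atoms $\{a_i\}$ a *frame* if $\mathcal R^*(\sum_i\eta_ia_i)\le1$ whenever all $|\eta_i|\le1$. On the span of a frame, $\mathcal R$ and $\mathcal R^*$ are the $\ell_1$ and $\ell_\infty$ norms of the coefficients.

**Fact 1** (Eghbali & Fazel, 2017, Theorems 1 and 2). *Under (D1) and (D2), every $x$ has a representation $x=\sum_ic_ia_i$ over a frame, with all $c_i>0$. Every such representation has $e_x=\sum_ia_i$. The number of terms, $\operatorname{rk}(x)=\|e_x\|_2^2$, satisfies $\operatorname{rk}(x+y)\le\operatorname{rk}(x)+\operatorname{rk}(y)$.*

Using such a representation, define soft-thresholding and clipping by
$$\mathcal S_tx=\sum_i(c_i-t)_+\,a_i,\qquad \mathcal C_tx=\sum_i\min(c_i,t)\,a_i .$$

**Proposition 1.** *Under (D1) and (D2), these maps do not depend on the representation, and the unique solution of (1) is $\widehat\mu_\lambda=\mathcal S_\lambda\widehat\mu_n$.*

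This is a routine consequence of Fact 1. Derksen (2018) gives a general theory of when (1) agrees with a proximal map.

## 4. Error Bounds

Our main result applies to every estimator in Proposition 1.

**Theorem 1.** *Assume (M1) and (M2), and put $\rho=\min\{\sqrt{rkm},\,m,\,n/4\}$. There are constants $c,C>0$, depending only on $\kappa$, such that the following holds when $\rho\ge C$. For every norm satisfying (D1) and (D2), there is $h\in\mathcal H(r,k)$ with*
$$\mathbb P_h\Big(\inf_{\lambda\ge0}\|\widehat\mu_\lambda-\mu^*\|_2^2\ \ge\ \frac{c\rho}{n}\Big)\ \ge\ c .$$

The infimum is inside the probability, so the threshold may depend on both the data and $\mu^*$.

As an illustration, let $U$ be a random normalized Hadamard vector with a random sign, and take $r=k=1$. Then $\mathcal H(1,1)$ lies in a union of only $2m$ lines. Yet for $n\ge\sqrt m$, every estimator in Proposition 1 has worst-case squared error of order at least $\sqrt m/n$.

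### 4.1. Bounds for Covariance Estimation

In this subsection $c$ and $C$ are universal constants.

#### 4.1.1. A Lower Bound for Every Decomposable Norm

**Corollary 1.** *Suppose $1\le r\le p$, $k\ge2$, $rk\le p^2$ and $n,p\ge C$. Use either feature map of Section 2.1. For every norm satisfying (D1) and (D2), there is $\Sigma^*\in\mathcal F(r,k)$ such that, with probability at least $c$,*
$$\inf_{\lambda\ge0}\|\widehat\mu_\lambda-\mu^*\|_F^2\ \ge\ c\,\min\Big\{\frac{p\sqrt{rk}}{n},\,1\Big\}.$$

The hard matrix has its spectrum in $[1/2,3/2]$. It is either sparse, or a diagonal matrix plus factors whose loadings all have the same magnitude.

#### 4.1.2. A Matching Estimator

Split $\{1,\dots,p\}$ into $\lceil p/B\rceil$ intervals of length at most $B$. On symmetric matrices define
$$\mathcal R_B(\Sigma)=\sum_I\|\Sigma_{II}\|_*+\sqrt2\sum_{I<J}\|\Sigma_{IJ}\|_* ,$$
where $I,J$ range over the intervals. This norm satisfies (D1) and (D2). The estimator (1) soft-thresholds the singular values of each block of the sample covariance matrix, at level $\lambda$ on the diagonal and $\lambda/\sqrt2$ off it.

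**Theorem 2.** *Suppose $1\le r\le p\le k\le p^2$. Let $B=\lceil p\sqrt{r/k}\,\rceil$, $n\ge B$ and $\lambda=20\sqrt{B/n}$. With the full features and the norm $\mathcal R_B$,*
$$\sup_{\Sigma^*\in\mathcal F(r,k)}\mathbb E\|\widehat\mu_\lambda-\Sigma^*\|_F^2\ \le\ C\,\frac{p\sqrt{rk}}n .$$

Blockwise spectral thresholding has been used for bandable covariance matrices (Cai & Yuan, 2012) and in imaging (Candès et al., 2013). Passing to submatrices that a sparse perturbation barely affects is a standard device in matrix rigidity (Kashin & Razborov, 1998). What is new here is the rate and its optimality. Corollary 1 and Theorem 2 together give the following.

**Corollary 2.** *Suppose $p\ge C$, $1\le r\le p\le k\le p^2/r$ and $n\ge p\sqrt{rk}$. With the full features, and with $\mathcal R$ ranging over all norms satisfying (D1) and (D2),*
$$\inf_{\mathcal R,\ \lambda}\ \sup_{\Sigma^*\in\mathcal F(r,k)}\mathbb E\|\widehat\mu_\lambda-\Sigma^*\|_F^2\ \asymp\ \frac{p\sqrt{rk}}{n}.$$

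#### 4.1.3. Comparison with Unrestricted Estimators

A standard covering argument shows that this rate is not forced by the model.

**Proposition 2.** *If $n\ge(rp+k)\log(np)$, an estimator based on exhaustive search has expected squared Frobenius error at most $C(rp+k)\log(np)/n$ on $\mathcal F(r,k)$.*

For $r=1$ and $k=p$, uniform consistency is thus possible when $n\gg p\log p$. The estimators of Proposition 1 can achieve it if and only if $n\gg p^{3/2}$.

**Remark.** In our lower bounds the norm is fixed before the data are seen. They do not cover a norm chosen from the data. Nor do they cover procedures with several thresholding steps, such as that of Fan et al. (2013).

## 5. Extension to Weighted, Overlapping and Transformed Norms

One might try to escape Theorem 1 by giving up (D1) or (D2). Consider any norm
$$\mathcal R(\mu)=\|\mathcal L\mu\|_*,\tag{2}$$
where $\mathcal L$ is an injective linear map into real matrices of any size. Block-diagonal choices of $\mathcal L$ give weighted $\ell_1$ norms, sums of $\ell_2$ norms over overlapping groups, and sums of these with nuclear norms, each after an arbitrary linear transform.

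The Euclidean error bound of Yang et al. (2014, Theorem 1) is $4\lambda\Psi(\mathcal M)$. Here $\lambda\ge\mathcal R^*(\widehat\mu_n-\mu^*)$, the subspace $\mathcal M$ contains $\mu^*$, and $\Psi(\mathcal M)=\sup_{x\in\mathcal M\setminus\{0\}}\mathcal R(x)/\|x\|_2$. We bound from below both this guarantee and the actual error.

**Theorem 3.** *Assume (M1), and (M2) with $\mu_0=0$. Put $\rho=\min\{\sqrt{rkm},m\}$. There is $c>0$, depending only on $\kappa$, such that for every norm (2) there are $h\in\mathcal H(r,k)$ and $n_0$ with the following property. For each $n$, with $\mathbb P_h$-probability at least $c$:*

*(a) every subspace $\mathcal M\ni\mu^*$ satisfies $\mathcal R^*(\widehat\mu_n-\mu^*)\,\Psi(\mathcal M)\ge c\sqrt{\rho/n}$;*

*(b) if $n\ge n_0$, every solution of (1) with any $\lambda\ge2\mathcal R^*(\widehat\mu_n-\mu^*)$ satisfies $\|\widehat\mu_\lambda-\mu^*\|_2\ge c\sqrt{\rho/n}$.*

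For the off-diagonal covariance features and the parameters of Corollary 1, this again gives squared error of order at least $p\sqrt{rk}/n$ on $\mathcal F(r,k)$. Unlike Theorem 1, part (b) restricts the threshold, and $n_0$ may depend on the norm.

## References

Agarwal, A., Negahban, S., and Wainwright, M. J. Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions. *Annals of Statistics*, 40(2), 2012.

Cai, T. T. and Yuan, M. Adaptive covariance matrix estimation through block thresholding. *Annals of Statistics*, 40(4), 2012.

Candès, E. J. and Recht, B. Simple bounds for recovering low-complexity models. *Mathematical Programming*, 141, 2013.

Candès, E. J., Sing-Long, C. A., and Trzasko, J. D. Unbiased risk estimates for singular value thresholding and spectral estimators. *IEEE Trans. Signal Processing*, 61(19), 2013.

Chandrasekaran, V., Sanghavi, S., Parrilo, P. A., and Willsky, A. S. Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optimization*, 21(2), 2011.

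Derksen, H. A general theory of singular values with applications to signal denoising. *SIAM J. Applied Algebra and Geometry*, 2(4), 2018.

Donoho, D. L. and Huo, X. Uncertainty principles and ideal atomic decomposition. *IEEE Trans. Inform. Theory*, 47(7), 2001.

Donoho, D. L. and Johnstone, I. M. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81(3), 1994.

Eghbali, R. and Fazel, M. Decomposable norm minimization with proximal-gradient homotopy algorithm. *Computational Optimization and Applications*, 66, 2017. Theorem numbers refer to arXiv:1501.06711.

Fan, J., Liao, Y., and Mincheva, M. Large covariance estimation by thresholding principal orthogonal complements. *J. Royal Statistical Society B*, 75(4), 2013.

Haagerup, U. and Musat, M. On the best constants in noncommutative Khintchine-type inequalities. *J. Functional Analysis*, 250, 2007.

Junge, M. and Xu, Q. Noncommutative Burkholder/Rosenthal inequalities II: Applications. *Israel J. Mathematics*, 167, 2008.

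Kashin, B. S. and Razborov, A. A. Improved lower bounds on the rigidity of Hadamard matrices. *Mathematical Notes*, 63, 1998.

Lust-Piquard, F. and Pisier, G. Non commutative Khintchine and Paley inequalities. *Arkiv för Matematik*, 29, 1991.

Oymak, S. and Hassibi, B. Sharp MSE bounds for proximal denoising. *Foundations of Computational Mathematics*, 16, 2016.

Oymak, S., Jalali, A., Fazel, M., Eldar, Y. C., and Hassibi, B. Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Trans. Inform. Theory*, 61(5), 2015.

Wainwright, M. J. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

Yang, E., Lozano, A. C., and Ravikumar, P. Elementary estimators for sparse covariance matrices and other structured moments. In *International Conference on Machine Learning*, 2014.

## Appendix

Write $K=\{z:\mathcal R^*(z)\le1\}$ and abbreviate $\|\cdot\|_2$ to $|\cdot|$. For a finite set $F$, $\#F$ is its size.

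### A. Frames and Proof of Proposition 1

Assume (D1) and (D2). For any frame representation of $y$, we have $\mathcal C_ty\in tK$ and
$$\langle\mathcal C_ty,\mathcal S_ty\rangle=t\,\mathcal R(\mathcal S_ty)=\max_{z\in tK}\langle z,\mathcal S_ty\rangle .\tag{3}$$
Hence $\mathcal C_t$ is the Euclidean projection onto $tK$, and $\mathcal S_t=I-\mathcal C_t$. In particular, both maps are well defined. As for any projection onto a convex set,
$$|\mathcal C_ty-\mathcal C_ty'|^2+|\mathcal S_ty-\mathcal S_ty'|^2\le|y-y'|^2 .\tag{4}$$
Equivalently, $|\mathcal S_ty-\mathcal S_ty'|^2\le\langle\mathcal S_ty-\mathcal S_ty',\,y-y'\rangle$.

The function $f_t(y)=\frac12|\mathcal S_ty|^2=\frac12\operatorname{dist}(y,tK)^2$ is convex with 1-Lipschitz gradient $\mathcal S_t$, so
$$0\le f_t(y+z)-f_t(y)-\langle\mathcal S_ty,z\rangle\le\tfrac12|z|^2 .\tag{5}$$
Cauchy–Schwarz also gives $\mathcal R(x)\le\sqrt{\operatorname{rk}(x)}\,|x|$.

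For a frame $F$, let $e_F=\sum_{a\in F}a$ and $T_F=T_{e_F}$, and let $P_F$ be the orthogonal projection onto $T_F$. For the empty frame, $T_F=\{0\}$. By (D2) and Fact 1,
$$\{z\in K:\ \langle z,a\rangle=1\text{ for all }a\in F\}=\partial\mathcal R(e_F)=e_F+(K\cap T_F^\perp).\tag{6}$$
In particular, $F\subset T_F$.

**Lemma 1.** *Let $F$ be a frame, $z\in V$ and $t>0$.*

*(a) A vector $w$ is orthogonal to $T_F$ if and only if $w\in\operatorname{span}G$ for some $G$, disjoint from $F$, such that $F\cup G$ is a frame. In that case $\mathcal S_tw$ and $\mathcal C_tw$ are orthogonal to $T_F$, and $\mathcal S_t(x+w)=\mathcal S_tx+\mathcal S_tw$ for all $x\in\operatorname{span}F$.*

*(b) $|P_Fz|^2\le2\,\#F\;\mathcal R^*(z)^2$.*

*(c) $|P_F\mathcal S_tz|\le|P_Fz|$ and $|P_F\mathcal C_tz|\le|P_Fz|$.*

*(d) For every atom $a$, $|\langle\mathcal S_tz,a\rangle|\le|P_{\{a\}}z|^2/(2t)$.*

*Proof.* (a) We may scale so that $w\in K$. If $w\in\operatorname{span}G$, then $e_F+w$ lies in the left side of (6), so $w\perp T_F$.

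Conversely, suppose $w\perp T_F$. Enumerate $F$ as $a_1,a_2,\dots$, and put $x=\sum_ii\,a_i$ and $y=x+e_F+w$. By (6), $e_F+w$ maximizes $\langle\cdot,x\rangle$ over $K$. Hence $\mathcal C_1y=e_F+w$ and $\mathcal S_1y=x$.

Take a frame representation $y=\sum_jc_ja_j'$. Then $x=\sum_j(c_j-1)_+a_j'$. In any frame representation of $x$, the slope of $t\mapsto\mathcal S_tx$ jumps at $t=c$ by the sum of the atoms with coefficient $c$. A sum of orthonormal vectors has length one only if it has a single term. So the $a_j'$ with $c_j>1$ are exactly the $a_i$, with coefficients $i+1$. The remaining terms of $y$ sum to $w$, and their atoms form $G$. The other claims in (a) follow by computing in the frame $F\cup G$.

(b) Let $q=\#F$ and $e=e_F$. By homogeneity, assume $|z|<\sqrt{q+1}-\sqrt q$. For $s>1$ put
$$g_s=\mathcal C_1(se+z),\qquad D_s=\mathcal S_1(se+z)-\mathcal S_1(se)=z+e-g_s .$$
By (4), $|g_s|\le|e|+|z|$, so $\operatorname{rk}(\mathcal S_1(se+z))\le|g_s|^2<q+1$. Fact 1 gives $\operatorname{rk}(D_s)\le2q$, and then (4) gives
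$$|D_s|^2\le\langle D_s,z\rangle\le\sqrt{2q}\,|D_s|\,\mathcal R^*(z).$$
The projection inequality $\langle se+z-g_s,\,e-g_s\rangle\le0$ shows that any limit point $g$ of $g_s$, as $s\to\infty$, has $\langle e,g\rangle\ge q$. Thus $g\in\partial\mathcal R(e)$ and $P_Fg=e$. Along this subsequence $P_FD_s\to P_Fz$, which proves (b).

(c) Let $w=z-P_Fz$. By (a), $P_F\mathcal S_tz=P_F(\mathcal S_tz-\mathcal S_tw)$. Now apply (4). The same argument works for $\mathcal C_t$.

(d) By (D1), $\{a\}$ is a frame. Let $v=P_{\{a\}}z$ and $w=z-v$. By (a), $\mathcal S_t(w\pm ta)=\mathcal S_tw$, and this vector is orthogonal to $v$. So (5) gives $f_t(z\pm ta)\le f_t(w)+\frac12|v|^2$ and $f_t(z)\ge f_t(w)$. Therefore
$$\pm t\langle\mathcal S_tz,a\rangle\le f_t(z\pm ta)-f_t(z)\le\tfrac12|v|^2.\qquad\square$$

*Proof of Proposition 1.* The case $\lambda=0$ is trivial. Let $y=\widehat\mu_n$, and let $F$ consist of its atoms with coefficient above $\lambda$. The vector $\mathcal S_\lambda y$ is feasible, and every feasible $x$ satisfies
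$$\mathcal R(x)\ge\langle e_F,x\rangle\ge\langle e_F,y\rangle-\lambda\,\#F=\mathcal R(\mathcal S_\lambda y).$$
Equality in the first step forces $x\in T_F$, because $e_F\pm w\in K$ for all $w\in K\cap T_F^\perp$. Equality in the second forces $P_F(y-x)=\lambda e_F$, by (6). So the minimizer is unique. $\square$

### B. Proof of Theorem 1

For $y=\sum_ic_ia_i$, define
$$J_\lambda(y)=|\mathcal C_\lambda y|^2=\sum_i\min(c_i,\lambda)^2 .$$
This is the analogue of the ideal risk of Donoho & Johnstone (1994). We show that it is large for some structured signal, and then that it bounds the error from below.

Clearly $J_\lambda(sy)\ge s^2J_\lambda(y)$ for $0\le s\le1$. We also have
$$J_\lambda(y-y')\le4J_\lambda(y)+4J_\lambda(y').\tag{7}$$
To see this, write $y=y_1+y_0$, where $y_1$ collects the terms with $c_i>\lambda$. Then $J_\lambda(y)=|y_0|^2+\lambda^2\operatorname{rk}(y_1)$. Split $y'$ in the same way. By (4) and Fact 1,
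$$|\mathcal C_\lambda(y-y')|\le|y_0-y_0'|+\lambda\sqrt{\operatorname{rk}(y_1)+\operatorname{rk}(y_1')},$$
and squaring gives (7).

#### B.1. Sums of Independent Vectors

**Lemma 2.** *Let $S_1,\dots,S_N$ be independent, finitely valued and of mean zero. Suppose $\mathcal R^*(S_j)\le t/2$, and $\mathbb E|P_FS_j|^2\le v_j\,\#F$ for every frame $F$. Then $S=\sum_jS_j$ satisfies*
$$\mathbb E|\mathcal S_tS|^2\le\frac{8\sum_jv_j}{t^2}\ \mathbb E|S|^2 .$$

*Proof.* Fix $y$, and let $F$ consist of its atoms with coefficient above $t/2$. Then $\#F\le4|y|^2/t^2$. Write $y=y_1+y_0$, where $y_1\in\operatorname{span}F$, $y_0\perp T_F$ and $\mathcal R^*(y_0)\le t/2$.

Suppose $\mathcal R^*(z)\le t/2$, and put $w=y_0+z-P_Fz$. This vector is orthogonal to $T_F$. By Lemma 1(a), $\mathcal S_t(y_1+w)=\mathcal S_ty+\mathcal S_tw$, with the first term in $T_F$ and the second orthogonal to it. Since $y_0+z\in tK$, we also have $f_t(w)\le\frac12|P_Fz|^2$. Applying (5) at $y_1+w$ with increment $P_Fz$ gives
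$$f_t(y+z)\le f_t(y)+\langle\mathcal S_ty,z\rangle+|P_Fz|^2 .$$

Now take $y=S_1+\dots+S_{j-1}$ and $z=S_j$, and condition on $y$. The expectation of $f_t$ increases by at most $4v_j\mathbb E|y|^2/t^2\le4v_j\mathbb E|S|^2/t^2$. Sum over $j$. $\square$

#### B.2. The Dichotomy

For $0<\rho\le\min\{\sqrt{rkm},m\}$, define two ensembles.

- In the *sparse* ensemble, $N=k$ and the $U_j$ are i.i.d. uniform on $\{\pm b_1,\dots,\pm b_m\}$.
- In the *flat* ensemble, $N=r$ and the $U_j$ are i.i.d. copies of the vector in (M1).

With independent uniform signs $\epsilon_j$, put
$$Y=\sqrt{\rho/N}\sum_{j=1}^N\epsilon_jU_j=Y_+-Y_-,\qquad Y_\pm=\sqrt{\rho/N}\sum_{j:\ \epsilon_j=\pm1}U_j .$$
In both ensembles $U_j$ has mean zero and covariance $I/m$. Hence
$$\mathbb E|Y|^2=\mathbb E|Y_+|^2+\mathbb E|Y_-|^2=\rho .$$

**Lemma 3.** *Let $\lambda>0$ and $0<\gamma\le1$. Suppose $z_1,\dots,z_m\in V$ satisfy*
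$$\sum_i\langle z_i,b_i\rangle\ge\gamma m,\qquad\sum_i|z_i|^2\le m,\qquad\sum_i|P_Fz_i|^2\le2\lambda^2\,\#F\quad\text{for all frames }F.\tag{8}$$
*Then $\mathbb EJ_\lambda(Y)\ge\gamma^4\rho/68^2$ in at least one of the two ensembles.*

*Proof.* Put $\tau=\lambda\sqrt{k/\rho}$ and split $z_i=\mathcal C_\tau z_i+\mathcal S_\tau z_i$. One of the two families, which we call $(w_i)$, has $\sum_i\langle w_i,b_i\rangle\ge\gamma m/2$. By (4) and Lemma 1(c), it also satisfies the last two bounds in (8).

Use the sparse ensemble if $w_i=\mathcal C_\tau z_i$, and the flat ensemble otherwise. Let $A$ be the linear map with $Ab_i=w_i$. Put $S_j=\sqrt{\rho/N}\,\epsilon_jAU_j$, so that $S=\sum_jS_j=AY$.

In both cases $\mathcal R^*(S_j)\le\lambda$. In the sparse case, $\mathcal R^*(S_j)\le\sqrt{\rho/k}\,\tau=\lambda$. In the flat case, Lemma 1(d) and (8) give, for every atom $a$,
$$|\langle S_j,a\rangle|\le\sqrt{\frac{\rho}{rm}}\ \sum_i\frac{|P_{\{a\}}z_i|^2}{2\tau}\le\sqrt{\frac\rho{rm}}\ \frac{\lambda^2}\tau=\frac{\lambda\rho}{\sqrt{rkm}}\le\lambda .$$

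Since $U_j$ has covariance $I/m$ and $\rho\le m$,
$$\mathbb E\langle S,Y\rangle\ge\frac{\gamma\rho}2,\qquad\mathbb E|S|^2\le\rho,\qquad\mathbb E|P_FS_j|^2\le\frac{2\lambda^2}N\,\#F .$$
Lemma 2 with $t=16\lambda/\gamma$ yields $\mathbb E|\mathcal S_tS|^2\le\gamma^2\rho/16$. By Cauchy–Schwarz, $\mathbb E\langle\mathcal C_tS,Y\rangle\ge\gamma\rho/4$.

On the other hand, (3) gives $\lambda\mathcal R(\mathcal S_\lambda Y)\le|\mathcal C_\lambda Y|\,|Y|$. Therefore
$$\langle\mathcal C_tS,Y\rangle\le|S|\,|\mathcal C_\lambda Y|+t\,\mathcal R(\mathcal S_\lambda Y)\le\Big(|S|+\frac{16}\gamma|Y|\Big)\sqrt{J_\lambda(Y)} .$$
Taking expectations gives $\gamma\rho/4\le(17/\gamma)\sqrt{\rho\,\mathbb EJ_\lambda(Y)}$. $\square$

#### B.3. From Ideal Risk to Actual Error

**Lemma 4.** *Fix $\theta\in V$ and $\lambda_0>0$ with $J:=J_{\lambda_0}(\theta)>0$. There is a vector $v$ with $|v|\le1$ such that, for every $\xi$ with $\langle\xi,v\rangle<\sqrt J/5$,*
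$$|\mathcal S_\lambda(\theta+\xi)-\theta|>\sqrt J/20\qquad\text{for all }\lambda\ge\lambda_0 .$$

*Proof.* Let $s_j=2^{-j}\lambda_0$ for $j\ge0$, and define
$$G_j=\mathcal C_{s_j}-\mathcal C_{s_{j+1}}=\mathcal S_{s_{j+1}}\circ\mathcal C_{s_j},\qquad H=\sum_{j\ge0}s_jG_j .$$
The map $H$ replaces a coefficient $c$ by $\int_0^{\min(c,\lambda_0)}\bar s\,ds$, where $\bar s=s_j$ for $s\in(s_{j+1},s_j]$. Since $s\le\bar s\le\lambda_0$,
$$\mathcal R(H(y))\ge\tfrac12J_{\lambda_0}(y),\qquad|H(y)|\le\lambda_0\sqrt{J_{\lambda_0}(y)} .\tag{9}$$

We next bound the increments of $H$. Fix $x$ and put $D_j=G_j(x)-G_j(\theta)$. Applying (4) at level $s_{j+1}$ to $\mathcal C_{s_j}x$ and $\mathcal C_{s_j}\theta$ gives
$$|D_j|^2+|\mathcal C_{s_{j+1}}x-\mathcal C_{s_{j+1}}\theta|^2\le|\mathcal C_{s_j}x-\mathcal C_{s_j}\theta|^2 .$$
These inequalities telescope to $\sum_j|D_j|^2\le|x-\theta|^2$.

A coefficient $c$ of $y$ contributes to $\operatorname{rk}(G_j(y))$ only when $s_j<2c$. Summing a geometric series gives $\sum_js_j^2\operatorname{rk}(G_j(y))\le\frac{16}3J_{\lambda_0}(y)$. By Fact 1 and Cauchy–Schwarz,
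$$\mathcal R(H(x)-H(\theta))\le\sum_js_j\sqrt{\operatorname{rk}(D_j)}\,|D_j|\le\sqrt{\tfrac{16}3\big(J_{\lambda_0}(x)+J\big)}\ |x-\theta| .\tag{10}$$

Set $v=H(\theta)/(\lambda_0\sqrt J)$, so that $|v|\le1$ by (9). Suppose that $x=\mathcal S_\lambda(\theta+\xi)$ satisfies $|x-\theta|\le\sqrt J/20$ for some $\lambda\ge\lambda_0$. By (4), $0.9J\le J_{\lambda_0}(x)\le1.11J$.

The residual $z=\theta+\xi-x$ lies in $\lambda K$ and has inner product $\lambda$ with each atom of $x$. So (9) and (10) give
$$\langle z,H(\theta)\rangle\ge\lambda\,\mathcal R(H(x))-\lambda\,\mathcal R(H(x)-H(\theta))\ge\lambda(0.45-0.2)J\ge\lambda_0J/4 .$$
It follows that $\langle\xi,v\rangle=\langle z,v\rangle+\langle x-\theta,v\rangle\ge\sqrt J/4-\sqrt J/20=\sqrt J/5$. This proves the contrapositive. $\square$

#### B.4. Completing the Proof

We have $\sqrt n\,\widehat\mu_\lambda=\mathcal S_{\sqrt n\lambda}(\theta+\xi)$ with $\theta=\sqrt n\,\mu^*$. It therefore suffices to bound $\inf_\lambda|\mathcal S_\lambda(\theta+\xi)-\theta|^2$ from below.

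*Step 1: a critical threshold.* Let
$$g(\lambda)=\sup_{|h|\le1/2}\mathbb E_h\langle\mathcal C_\lambda\xi,\xi\rangle .$$
Since $\langle\mathcal C_\lambda y,y\rangle=\sum_ic_i\min(c_i,\lambda)$, the function $g$ is nondecreasing and $g(\lambda)/\lambda$ is nonincreasing. Hence $g$ is continuous on $(0,\infty)$. By (M2), $g(\lambda)\le\lambda m\sqrt\kappa$ and $\lim_{\lambda\to\infty}g(\lambda)\ge m/\kappa$. Choose $\lambda_0$ with $g(\lambda_0)=m/(4\kappa)$.

*Step 2: test vectors.* Choose $h'$ with $\mathbb E_{h'}\langle\mathcal C_{\lambda_0}\xi,\xi\rangle\ge m/(8\kappa)$. Put $Z=\mathcal C_{\lambda_0}\xi$ and $z_i=\kappa^{-1}\mathbb E_{h'}[\langle\xi,b_i\rangle Z]$.

The covariance bound in (M2) implies the Bessel inequality
$$|\mathbb E[\zeta\xi]|^2\le\kappa\,\mathbb E\zeta^2\quad\text{for every square-integrable scalar }\zeta.\tag{11}$$
Apply it to the coordinates of $PZ$, where $P$ is any orthogonal projection. This gives $\sum_i|Pz_i|^2\le\kappa^{-1}\mathbb E_{h'}|PZ|^2$.

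For $P=I$ the right side is at most $m$. For $P=P_F$ it is at most $2\lambda_0^2\,\#F$, by Lemma 1(b). Also $\sum_i\langle z_i,b_i\rangle=\kappa^{-1}\mathbb E_{h'}\langle Z,\xi\rangle$. Thus (8) holds with $\lambda=\lambda_0$ and $\gamma=1/(8\kappa^2)$.

*Step 3: a hard signal.* Let $c_1=\gamma^4/68^2$. By Lemma 3, some realization in one of the ensembles satisfies
$$J_{\lambda_0}(Y)\ge\tfrac{c_1}2\big(\rho+|Y_+|^2+|Y_-|^2\big),$$
because the right side has mean $c_1\rho$. Put $s=\sqrt{\rho/(\rho+|Y_+|^2+|Y_-|^2)}$. Then $J_{\lambda_0}(sY)\ge c_1\rho/2$ and $|sY_\pm|^2\le\rho$.

Since $\rho\le n/4$, both vectors $h_\pm=sY_\pm/\sqrt n$ lie in $\mathcal H(r,k)$. By (7), one of them, which we call $h$, satisfies
$$J:=J_{\lambda_0}\big(\sqrt n(\mu_0+h)\big)\ge c_1\rho/16 .$$
We work under $\mathbb P_h$ from now on.

*Step 4: small thresholds.* For $\lambda\le\lambda_0$ the error is $\xi-\mathcal C_\lambda(\theta+\xi)$. Its squared length is at least $Q:=\operatorname{dist}(\xi,\lambda_0K)^2$. We have
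$$|\xi|^2-2\langle\mathcal C_{\lambda_0}\xi,\xi\rangle\le Q\le|\xi|^2,$$
so $\mathbb EQ\ge m/(2\kappa)$ and $\mathbb EQ^2\le\kappa m^2$. By the Paley–Zygmund inequality, $Q\ge m/(4\kappa)$ with probability at least $1/(16\kappa^3)$.

*Step 5: large thresholds.* Let $v$ be the vector from Lemma 4. By Chebyshev's inequality,
$$\mathbb P_h\big(\langle\xi,v\rangle\ge\sqrt J/5\big)\le25\kappa/J .$$
This is at most $1/(32\kappa^3)$ once $\rho\ge C$.

Combining Steps 4 and 5, with probability at least $1/(32\kappa^3)$,
$$\inf_{\lambda\ge0}|\mathcal S_\lambda(\theta+\xi)-\theta|^2\ge\min\Big\{\frac m{4\kappa},\,\frac J{400}\Big\}\ge c\rho.\qquad\square$$

### C. Proofs for Covariance Estimation in Section 4.1

#### C.1. Proof of Corollary 1

Let $E_{ij}$ denote the matrix units. Use the basis $(E_{ij}+E_{ji})/\sqrt2$ for $i<j$, together with the $E_{ii}$ in the case of full features. In both cases $m\ge p^2/4$.

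Let $\sigma$ be uniform on $\{\pm1\}^p$. For the full features, let $D$ be an independent diagonal matrix of independent uniform signs. For the off-diagonal features, let $D=0$. Put
$$U=m^{-1/2}\Big(\frac{\sigma\sigma^\top-I}{\sqrt2}+D\Big).$$
The coordinates of $\sqrt m\,U$ are the $\sigma_i\sigma_j$ and, for the full features, the $D_{ii}$. They are centered and uncorrelated, so (M1) holds.

Let $\mathbb P_h=N(0,I+h)$. Then $\mu_0=I$ for the full features and $\mu_0=0$ for the off-diagonal ones. The spectrum of $\Sigma=I+h$ lies in $[1/2,3/2]$. For $A\in V$ with $\|A\|_F=1$,
$$\operatorname{Var}\langle A,\xi\rangle=2\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2\in[1/2,\,9/2].$$
Each coordinate $\xi_i$ is a normalized sum of i.i.d. centered variables with bounded fourth moment. Hence $\mathbb E|\xi|^4\le m\sum_i\mathbb E\xi_i^4\le Cm^2$. So (M2) holds with a universal $\kappa$.

Next, $I+h\in\mathcal F(r,k)$ for every $h\in\mathcal H(r,\lfloor k/2\rfloor)$. If $h$ is sparse, take $\Sigma_1=0$. Otherwise take $\Sigma_1=\alpha(2m)^{-1/2}\sum_{j\le r'}\sigma^{(j)}\sigma^{(j)\top}$. Then $\Sigma_2$ is diagonal, with entries at least $1-2\alpha r/\sqrt m\ge1-\sqrt{r/m}\ge0$.

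Finally, apply Theorem 1 with sparsity $\lfloor k/2\rfloor$. Since $rk\le p^2$, we have $\rho\ge\frac14\min\{p\sqrt{rk},n\}$. $\square$

#### C.2. Proof of Theorem 2

We use Theorem 1 of Yang et al. (2014). It assumes subspaces $\mathcal M\subseteq\overline{\mathcal M}$ with $\mu^*\in\mathcal M$, such that $\mathcal R(x+w)=\mathcal R(x)+\mathcal R(w)$ for $x\in\mathcal M$ and $w\perp\overline{\mathcal M}$. It states that if the input of (1) is within $\lambda$ of $\mu^*$ in the dual norm, then the Euclidean error is at most $4\lambda\Psi(\overline{\mathcal M})$.

Let $F$ be a frame representing $\Sigma^*$. Take $\mathcal M=\operatorname{span}F$ and $\overline{\mathcal M}=T_F$. Lemma 1(a) gives the additivity, and Lemma 1(b) gives $\Psi(T_F)^2\le2\operatorname{rk}(\Sigma^*)$ by duality.

Write $W=\widehat\mu_n-\Sigma^*$. Apply the cited theorem to the input $\Sigma^*+\mathcal C_\lambda W$, and then use (4). This gives
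$$\|\widehat\mu_\lambda-\Sigma^*\|_F\le4\lambda\sqrt{2\operatorname{rk}(\Sigma^*)}+\|\mathcal S_\lambda W\|_F .$$
For the norm $\mathcal R_B$, $\operatorname{rk}$ is the sum of the ranks of the blocks with $I\le J$. There are at most $4p^2/B^2$ such blocks, so
$$\operatorname{rk}(\Sigma^*)\le4rp^2/B^2+k+p .$$

It remains to bound $\mathcal S_\lambda W$. A Gaussian sample covariance matrix in dimension $d$ has spectral error at most $(2\varepsilon+\varepsilon^2)\|\Sigma\|_{\rm op}$, where $\varepsilon=(\sqrt d+u)/\sqrt n$, with probability at least $1-2e^{-u^2/2}$ (Wainwright, 2019, Section 6.2). Apply this to the coordinates $I\cup J$, with $d\le2B$ and $n\ge B$. With the same probability,
$$\sqrt2\,\|W_{IJ}\|_{\rm op}\le\lambda+6(u+u^2)/\sqrt n .$$
Integrating the tail gives $\mathbb E(\sqrt2\|W_{IJ}\|_{\rm op}-\lambda)_+^2\le C/n$. Each block has at most $B$ singular values, so $\mathbb E\|\mathcal S_\lambda W\|_F^2\le Cp^2/(Bn)$.

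Since $k\ge p$, these bounds combine to
$$\mathbb E\|\widehat\mu_\lambda-\Sigma^*\|_F^2\le\frac Cn\Big(\frac{rp^2}B+kB\Big).$$
The claim follows from $p\sqrt{r/k}\le B\le2p\sqrt{r/k}$. $\square$

#### C.3. Proof of Proposition 2

Write $\Sigma_1=GG^\top$ with $G\in\mathbb R^{p\times r}$. The entries of $G$ and $\Sigma_2$ are bounded by $2$. Enumerate the supports of $\Sigma_2$ and round all entries to a grid of inverse polynomial mesh. This gives an $n^{-1/2}$-net of $\mathcal F(r,k)$ in Frobenius norm, whose cardinality has logarithm at most $L=C(rp+k)\log(np)$.

Let $\widehat\Sigma$ be the net point nearest to the sample covariance, and let $\Sigma'$ be the net point nearest to $\Sigma^*$. With $W$ as above, the definition of $\widehat\Sigma$ implies
$$\|\widehat\Sigma-\Sigma'\|_F\le2n^{-1/2}+2\max_A|\langle W,A\rangle| .$$
Here $A$ ranges over the unit vectors pointing from $\Sigma'$ to the other net points. Each $\langle W,A\rangle$ is an average of $n$ i.i.d. centered variables with bounded sub-exponential norm. Bernstein's inequality and a union bound give $\mathbb E\max_A\langle W,A\rangle^2\le C(L/n+L^2/n^2)$. Under the assumption on $n$, this is $O(L/n)$. $\square$

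### D. Proof of Theorem 3

Replacing $\mathcal L\mu$ by $\frac12\left(\begin{smallmatrix}0&\mathcal L\mu\\(\mathcal L\mu)^\top&0\end{smallmatrix}\right)$ leaves $\mathcal R$ unchanged. So we may assume that $\mathcal L$ takes symmetric values. In this section, $\mathcal S_t$ and $\mathcal C_t$ soft-threshold and clip the eigenvalues of symmetric matrices.

The next lemma is a nuclear-norm form of the noncommutative Rosenthal inequality (see Junge & Xu, 2008). We claim no novelty for it, and prove it by the method of Haagerup & Musat (2007).

**Lemma 5.** *Let $\omega_j$ be independent and finitely valued, and let $\epsilon_j$ be further independent uniform signs. Let $S_j$ and $M_j$ be symmetric matrices that depend only on $\omega_j$. If $\|S_j\|_{\rm op}\le1$ and $\sum_j\mathbb ES_j^2\preceq I$, then*
$$\sum_j\mathbb E\langle S_j,M_j\rangle\le4\,\mathbb E\Big\|\sum_j\epsilon_jM_j\Big\|_* .$$

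*Proof.* Call $(S_j)$ *admissible* if it meets the hypotheses. Let $\beta<\infty$ be the supremum of the left side over admissible families. Put $S=\sum_j\epsilon_jS_j$ and $M=\sum_j\epsilon_jM_j$.

Suppose first only that $\|S_j\|_{\rm op}\le1$ and $\sum_j\mathbb ES_j^2\preceq vI$. Then
$$\mathbb ES^4=\sum_i\mathbb ES_i^4+\sum_{i\ne l}\mathbb E\big[S_i^2S_l^2+S_iS_l^2S_i+(S_iS_l)^2\big]\preceq(v+3v^2)I .$$
Indeed, the first double sum is $(\sum_i\mathbb ES_i^2)^2-\sum_i(\mathbb ES_i^2)^2\preceq v^2I$. The second is at most $v^2I$ by independence. The third is at most the second, since $A^2+(A^\top)^2\preceq AA^\top+A^\top A$.

For an admissible family, this applies conditionally on any one $\omega_j$, with $v=2$. Let $Q=\mathcal S_2S$. Since $(|x|-2)_+\le x^2/8$,
$$\mathbb E[Q^2\mid\omega_j]\preceq\tfrac{14}{64}I\preceq\tfrac14I .$$

Put $S_j'=\mathbb E[\epsilon_jQ\mid\omega_j]$. Jensen's inequality gives $\|S_j'\|_{\rm op}\le1/2$. The spaces of functions $\epsilon_jf(\omega_j)$ are mutually orthogonal in $L^2$, so Bessel's inequality gives $\sum_j\mathbb ES_j'^2\preceq\mathbb EQ^2\preceq I/4$. Thus $(2S_j')$ is admissible, and
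$$\sum_j\mathbb E\langle S_j,M_j\rangle=\mathbb E\langle\mathcal C_2S,M\rangle+\sum_j\mathbb E\langle S_j',M_j\rangle\le2\,\mathbb E\|M\|_*+\beta/2 .$$
Take the supremum and rearrange. $\square$

*Proof of (a).* Let $\psi=\sup\mathcal R(h)/|h|$ over nonzero $h\in\mathcal H(r,k)$. Fix $h$ with ratio at least $\psi/2$, and work under $\mathbb P_h$.

Let $Z$ be the matrix sign of $\mathcal L\xi$, so that $\|Z\|_{\rm op}\le1$ and $\langle Z,\mathcal L\xi\rangle=\mathcal R(\xi)$. Put $z_i=\kappa^{-1/2}\mathbb E[\langle\xi,b_i\rangle Z]$. Applying (11) to the coordinates of $Zx$, for each fixed vector $x$, gives $\sum_iz_i^2\preceq I$. Moreover,
$$\sum_i\langle z_i,\mathcal Lb_i\rangle=\kappa^{-1/2}\,\mathbb E\mathcal R(\xi).$$

Set $\tau=\sqrt{k/\rho}$. As in Lemma 3, pair $w_i=\mathcal C_\tau z_i$ with the sparse ensemble and $w_i=\mathcal S_\tau z_i$ with the flat ensemble. In each case let $Ab_i=w_i$, and put
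$$S_j=\sqrt{\rho/N}\,AU_j,\qquad M_j=\sqrt{\rho/N}\,\mathcal LU_j .$$

Since $w_i^2\preceq z_i^2$, we have $\sum_j\mathbb ES_j^2\preceq(\rho/m)I\preceq I$. In the sparse case, $\|S_j\|_{\rm op}\le1$ by the choice of $\tau$. In the flat case, $\pm w_i\preceq z_i^2/(4\tau)$, so $\|S_j\|_{\rm op}\le\rho/(4\sqrt{rkm})\le1$.

The vectors $Y_\pm$ are multiples of elements of $\mathcal H(r,k)$. So in both cases Lemma 5 gives
$$\frac\rho m\sum_i\langle w_i,\mathcal Lb_i\rangle\le4\,\mathbb E\mathcal R(Y)\le4\psi\,\mathbb E\big(|Y_+|+|Y_-|\big)\le4\psi\sqrt{2\rho}.$$
Adding the two cases yields $\mathbb E\mathcal R(\xi)\le8\sqrt{2\kappa}\ m\psi/\sqrt\rho$.

By Paley–Zygmund, $|\xi|^2\ge m/(2\kappa)$ with probability at least $1/(4\kappa^3)$. By Markov's inequality, $\mathcal R(\xi)>8\kappa^3\,\mathbb E\mathcal R(\xi)$ with probability at most $1/(8\kappa^3)$. Hence, with probability at least $1/(8\kappa^3)$,
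$$\mathcal R^*(\xi)\,\frac{\mathcal R(h)}{|h|}\ \ge\ \frac{|\xi|^2}{\mathcal R(\xi)}\cdot\frac\psi2\ \ge\ c\sqrt\rho .\tag{12}$$
Since $\mu^*=h$, this proves (a).

*Proof of (b).* Let $x$ solve (1), and write $W=\widehat\mu_n-h$. By the minimax theorem,
$$\mathcal R(x)=\max_{g\in K}\big\{\langle g,\widehat\mu_n\rangle-\lambda\mathcal R(g)\big\}.$$
A maximizer $g$ must satisfy $\langle g,x\rangle=\mathcal R(x)$ and $\langle g,\widehat\mu_n-x\rangle=\lambda\mathcal R(g)$. Using $\lambda\ge2\mathcal R^*(W)$ and $|g|^2\le\mathcal R(g)\mathcal R^*(g)\le\mathcal R(g)$, we obtain
$$\langle g,h-x\rangle=\lambda\mathcal R(g)-\langle g,W\rangle\ge\mathcal R^*(W)\,|g|^2 .$$
If $x\ne0$, then $|g|\ge\mathcal R(x)/|x|$, and so
$$|x-h|\ge\mathcal R^*(W)\,\mathcal R(x)/|x| .\tag{13}$$

Choose $\delta\in(0,|h|)$ so that $\mathcal R(x)/|x|\ge\frac12\mathcal R(h)/|h|$ whenever $|x-h|\le\delta$, and let $n_0=\rho/\delta^2$. If $|x-h|\le\delta$, then (12) and (13) give the claim. Otherwise $|x-h|>\delta\ge\sqrt{\rho/n}$ for all $n\ge n_0$. $\square$
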